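# Joint Covariance and Precision Estimation with Many Unlabeled Groups (Polynomial Time at Fixed Rank and Separation)

Claude

*Autonomous unpublished manuscript*

Each of $n$ independent observations carries a hidden label $k\in[K]$, drawn with probability $w_k$. Given its label,

$$Y_i\sim\mathcal N_p(\mathbf 0,S_k),\qquad S_k=(\Sigma_0+\Sigma_k+\sigma^2I)^{\iota},\qquad \iota\in\{1,-1\}.$$

Here $\Sigma_0=U_0\Lambda_0U_0^T$ is shared, and $\Sigma_k=U_k\Lambda_kU_k^T$ has rank $r_k$ and belongs to group $k$. The case $\iota=1$ is the joint covariance model of Hu (2023), and $\iota=-1$ is the precision model proposed there. Hu assumes known labels, and ends by noting that without them the only method in view is EM, which is expensive.

We give an algorithm whose cost is polynomial in the number of groups. Suppose that the $r_k$ are bounded, and that each group has a direction separated from the other groups' subspaces by a constant multiple of the noise-to-signal ratio. Suppose also that $\sigma$ is known or that the factors do not span $\mathbb R^p$. Then, in both models, all parameters and the Bayes clustering rule can be learned from $p\cdot\mathrm{poly}$ observations in $p^3\cdot\mathrm{poly}$ operations (Theorem 2.1). The polynomial is in the shared rank, the condition number, and the reciprocals of the smallest weight, the identifiability gap and the target error. The subspaces may intersect or be linearly dependent, and $K$ may exceed $p$.

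Two lower bounds account for the separation condition (Theorem 1.1). The degree of the polynomial must diverge as the separation constant tends to zero. At rank three, separation between pairs of groups is not enough: exponentially many observations may still be needed.

We write $L_k=C(U_k)$ for the column space, $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\mathbb B(x,\rho)$ for a closed ball. The constants $c,C$ and those in $O(\cdot)$ are absolute. We count real arithmetic operations, and allow Gaussian sampling, elementary functions and eigendecompositions at their usual cost.

## 1 Identifiability from polynomially many samples

Measure the separation of group $k$ from all the others by

$$\Delta_k=\max_{v\in L_k,\ |v|=1}\ \min_{k'\ne k}\ \operatorname{dist}(v,L_{k'}).$$

For $w,\theta,\eta\in(0,1]$ and $\kappa,r_0,r\ge1$, the parameter space $\mathcal P$ consists of the models with $K\ge2$ that satisfy the following for all $k\in[K]$.

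- **(P1)** $w_k\ge w$, $1\le r_k\le r$, $\operatorname{rank}\Sigma_0\le r_0$ and $U_0^TU_k=0$.
- **(P2)** $\sigma\ge1$ and $\|\Sigma_0+\Sigma_k+\sigma^2I\|\le\kappa$.
- **(P3)** $\|\sum_kw_kU_kU_k^T\|\le1-\theta$.
- **(P4)** $\lambda_{r_k}(\Lambda_k)\,\Delta_k^2\ge\eta\sigma^2$.

Condition (P3) quantifies Hu's requirement $\cap_kL_k=\{0\}$, in the manner of Shi and Al Kontar (2024). At rank one, $\Delta_k$ is the smallest sine of an angle between $L_k$ and another line. In general, $\Delta_k$ is at least the smallest sine of any principal angle with another group. For equal ranks, a Gaussian vector in $L_k$ and a union bound also give

$$\Delta_k\ge\min_{k'\ne k}\|\sin\Theta(U_k,U_{k'})\|\big/(4K\sqrt r).\tag{1}$$

An estimate is *$\varepsilon$-accurate* if it has $K$ groups and, after relabeling, its errors in $\sigma^2$, in each $w_k$, and in each of $\Sigma_0,\dots,\Sigma_K$ (operator norm) are at most $\varepsilon$.

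**Theorem 1.1** (Necessity of separation)**.** *There is $c>0$ such that the following hold in both models, even when $\sigma=1$, $w_k=1/K$ and a rank-one $\Sigma_0$ are known.*

*(a) Fix $\eta\le c$, $r=1$, $\kappa=2$ and $\theta=\eta/8$. For infinitely many $K$ and some $p\le K$, an estimator that is $(\sqrt\eta/3)$-accurate with probability $2/3$ throughout $\mathcal P$ needs*

$$n\ge K^{c/(\sqrt\eta\,\log(1/\eta))}.$$

*(b) Take $r_k=3$, $p=13$, $\kappa=K$ and $\theta=c$. Replace (P4) by the pairwise condition $\lambda_{r_k}(\Lambda_k)\|\sin\Theta(U_k,U_{k'})\|^2\ge K^c$ for $k\ne k'$. For infinitely many $K$, being $1$-accurate with probability $2/3$ throughout this class needs $n\ge\exp(K^c)$.*

*Proof of Theorem 1.1.* We use the pigeonhole method of Regev and Vijayaraghavan (2017). Put a unit spike $\Sigma_0$ on the last coordinate, and work in the other $d=p-1$ coordinates. Take $Q$ subspaces of dimension $r$ whose projectors are pairwise at least $\Delta$ apart in operator norm. Each subfamily $\mathcal A$ of size $K=\lfloor Q/2\rfloor$ defines a mixture with $\Sigma_k=\lambda U_kU_k^T$.

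Let $\lambda,L\ge1$, $R^2=\lambda L$, $J=\lceil8R^2\rceil$ and $m=\binom{J+d}{d}$. We claim that if

$$Q\ge10R^2m,\tag{2}$$

then two distinct subfamilies give mixtures within total variation $C\lambda^{r/2}e^{-L/4}$, for $r\le3$.

Let $u$ be uniform on the unit sphere of a random member of $\mathcal A$, and let $\mu=\sqrt\lambda\,\chi_ru$ with an independent chi variable $\chi_r$. Relative to $\mathcal N(0,I)$, the mixture has density $\mathbb Ee^{\langle\mu,y\rangle-|\mu|^2/2}$ if $\iota=1$, and $(1+\lambda)^{r/2}\mathbb Ee^{i\langle\mu,y\rangle}$ if $\iota=-1$.

Both integrands have norm one in $L^1(\mathcal N(0,I))$. Discarding $|\mu|>R$ therefore changes either expectation by at most $\mathbb P(\chi_r^2>L)\le Ce^{-L/4}$ in that norm. Their Hermite coefficients are $\mu^{\otimes j}/\sqrt{j!}$, up to radial factors of modulus at most one. So the truncated expectations for two subfamilies have squared $L^2$ distance at most

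$$\sum_{j\ge0}\frac{R^{2j}}{j!}\big|\mathbb E_{\mathcal A}u^{\otimes j}-\mathbb E_{\mathcal A'}u^{\otimes j}\big|^2.\tag{3}$$

The moments of order at most $J$ lie in the unit ball of the norm $\max_j|\cdot|$ on an $m$-dimensional space. This ball is covered by $(3e^{R^2})^m$ balls of radius $e^{-R^2}$. By (2), that is fewer than the number of subfamilies, which is at least $2^Q/(Q+1)$. For two subfamilies in the same ball, (3) is at most $4e^{-R^2}+4\sum_{j>J}e^{-j}\le8e^{-R^2}$. This proves the claim.

If $\varepsilon<\lambda\Delta/2$, no estimate is $\varepsilon$-accurate for both subfamilies. Hence $n\ge c\lambda^{-r/2}e^{L/4}$.

For (a), take $\lambda=1$ and $\Delta=\sqrt\eta$. A volume bound provides $Q=\lceil(c_1/\Delta)^{d-1}\rceil$ lines, with an absolute $c_1<1$. Set $L=c_1d/(60\Delta)$, which is at least $d$ for small $\eta$. Then $m\le(30L/d)^d=(c_1/2\Delta)^d$, so (2) holds for large $d$. The bound follows from $K\le\Delta^{-d}$. At most one line is at distance less than $\Delta/2$ from a given unit vector, which gives (P3).

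For (b), the Grassmannian of $3$-planes in $\mathbb R^{12}$ has dimension $27$, so we may take $Q\asymp\Delta^{-27}$. Set $L=\Delta^{-1/30}$ and $\lambda=L/\Delta^2$. Then $R^2m=O(\Delta^{-26-13/15})$, so (2) holds for small $\Delta$. Also $\lambda\Delta^2=L\asymp K^{1/810}$. Finally, the planes within distance $2a$ of a given unit vector have volume tending to zero with $a$. For a small constant $a$, at most $K/2$ members of the packing are therefore within distance $a$ of it. This gives (P3) with $\theta=a^2/2$. $\square$

## 2 Guarantee for Algorithm 1

**Theorem 2.1** (Guarantee for Algorithm 1)**.** *Let the parameters of either model lie in $\mathcal P$. Assume that $\sigma$ is known, or that $C(U_0),L_1,\dots,L_K$ do not span $\mathbb R^p$. For $\varepsilon\in(0,1]$, put*

$$N=\frac{r_0\,(2\kappa/\eta)^r}{w\,\theta\,\varepsilon}.$$

*Given $\iota,r_0,r,\kappa,w,\theta,\eta,\varepsilon$, Algorithm 1 uses $p\,N^{C/\eta^5}$ unlabeled observations and $p^3N^{C/\eta^5}$ operations. With probability at least $0.9$, it returns an $\varepsilon$-accurate estimate, and a rule whose misclassification probability on a new observation is at most the Bayes error plus $\varepsilon$.*

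Only the group-specific rank appears in the exponent. For bounded $\kappa$ and fixed $\eta$, the running time remains polynomial up to $r=O(\log(pK))$. By the Davis–Kahan theorem, the leading eigenvectors of $\hat\Sigma_j$ estimate $U_j$ with $\sin\Theta$ error at most $2\varepsilon/\lambda_{\min}(\Lambda_j)$, for $j=0,\dots,K$.

The idea is to find points at which one group dominates a sharpened version of the density (if $\iota=1$) or of the characteristic function (if $\iota=-1$).

**Algorithm 1.**

1. Reduce the dimension and remove the shared component (Section 2.1).
2. Cover the signal ellipsoids of all groups by one ball. Shrink the radius geometrically, pruning the centers after each round (Section 2.4).
3. Refine the cover once more, to a radius below the noise level (Section 2.4).
4. Test each center for dominance by one group, and read off the parameters of that group (Section 2.5).
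5. Recover $\Sigma_0$ from the pooled covariance, and form the plug-in rule.

Every step uses fresh observations.

### 2.1 Removing the shared component

In dimension $d$, if $S\succeq I/\kappa$, the total variation between $\mathcal N(0,S)$ and $\mathcal N(0,S')$ is at most $C\kappa\sqrt d\,\|S-S'\|$. So a procedure that reads $n_0$ observations tolerates errors of $c/(\kappa\sqrt d\,n_0)$ in the group covariances, at a loss of $0.01$ in success probability.

Each reduction below has a tolerance $\gamma=N^{-O(\eta^{-5})}$, chosen small enough for the procedure that follows it. We call errors of size $N^{O(1)}\gamma^{1/4}$ *negligible*. Sample sizes are chosen so that each empirical moment bound holds with probability $0.99$.

Set $B_j=(\Sigma_j+\sigma^2I)^\iota-\sigma^{2\iota}I$ and $\bar B=\sum_kw_kB_k$. Then $\iota B_j\succeq0$, $\|B_j\|\le\kappa$ and $C(B_j)=C(U_j)$. By orthogonality, $S_k=\sigma^{2\iota}I+B_0+B_k$. The pooled covariance is $\bar S=\sigma^{2\iota}I+B_0+\bar B$.

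First, we reduce the dimension. From $O(p\kappa^2/\gamma^2)$ observations we obtain $\hat S$ with $\|\hat S-\bar S\|\le\gamma$. If $\sigma$ is unknown, then $\sigma^{2\iota}$ is the smallest ($\iota=1$) or largest ($\iota=-1$) eigenvalue of $\bar S$, so it is estimated within $\gamma$.

Let $m=r_0+\lceil r/w\rceil$, and let $V$ be spanned by the leading $\min(m,p)$ eigenvectors of $\iota\hat S$. The matrix $\iota(B_0+\bar B)$ has rank at most $m$, so its compression to $V^\perp$ has norm at most $2\gamma$. For unit $x\perp V$ it follows that $|B_jx|^2\le2\kappa\gamma/w$. Since $|\Sigma_jx|\le\kappa^2|B_jx|$, compression to $V$ changes $B_j$ and $\Sigma_j$ negligibly.

Replace $Y$ by $(\hat\sigma^{-\iota}P_VY,Z)\in V\oplus\mathbb R^m$, with $Z$ standard normal. Let $J$ be an isometry from $V+\sum_jC(U_j)$ into $V\oplus\mathbb R^m$ that fixes $V$. The new covariances differ negligibly from those of the model with unit noise and components $J\Sigma_jJ^T/\sigma^2$, which lies in $\mathcal P$. Estimates for that model, compressed to $V$ and rescaled, estimate the $\Sigma_j$. We may thus assume $\sigma=1$ and $p\le2m$.

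Second, we remove $\Sigma_0$. Put $D_k=B_k-\bar B$. The fourth cumulant tensor $\mathcal K$ of $Y$ is the symmetric tensor with

$$\mathcal K(x,x,y,y)=\sum_kw_k\big[(x^TD_kx)(y^TD_ky)+2(x^TD_ky)^2\big].\tag{4}$$

View it as a $p^3\times p$ matrix and estimate it within $\gamma^2$. Let $P$ project onto the right singular vectors of the estimate whose singular values exceed $\gamma$. Since $\mathcal KU_0=0$, we have $\|PU_0\|\le\gamma$.

A unit $x$ with $Px=0$ has $|\mathcal Kx|\le2\gamma$. Taking $y=x$ in (4) gives $\sum_kw_k(x^TD_kx)^2\le\gamma$. An arbitrary unit $y$ then gives $|D_kx|^2\le2\kappa\sqrt\gamma/w$. Because $B_kx\in L_k$, condition (P3) yields

$$\theta|\bar Bx|^2\le\sum_kw_k\operatorname{dist}(\bar Bx,L_k)^2\le2\kappa\sqrt\gamma/w.$$

So every $B_kx$ is negligible. The group covariances of $PY+(I-P)Z$ therefore differ negligibly from $I+B_k=(I+\Sigma_k)^\iota$.

It remains to treat the model with $\Sigma_0=0$, $\sigma=1$ and $p\le N^{O(1)}$. Put $s=C_*/\eta$, where $C_*\ge3$ is a large absolute constant. After replacing $N$ by a fixed power, we may assume

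$$N\ge\max\{p,\ 1/w,\ (s\kappa)^{2r},\ N_0\}.\tag{5}$$

Write $\ell=\log N$, so that $r\le\ell$. The constants below do not depend on $C_*$, and the absolute constant $N_0$ is chosen last.

### 2.2 Local moments

Let $t\ge\ell$ be even. Let $\nu'$ be a nonnegative measure carried by $K$ linear subspaces of dimension at most $r+1$, with $\int|x|^jd\nu'\le\rho^j$ for $0\le j\le6t$. A *$(t,\rho)$-source* for $\nu'$ is a random pair $(a,W)\in\mathbb C\times\mathbb C^p$ such that, for every real tensor $T$ of order $j\le3t$,

$$\mathbb E\,a\langle T,W^{\otimes j}\rangle=\int\langle T,x^{\otimes j}\rangle\,d\nu',\qquad \mathbb E\,|a\langle T,W^{\otimes j}\rangle|^2\le\rho^{2j}|T|^2.$$

**Lemma 2.2** (Evaluation and listing)**.** *Suppose that we can draw independently from a $(t,\rho)$-source for $\nu'$.*

*(a) If $\varsigma\rho^2\ge t$, then $e^{O(t)}$ draws and operations estimate $\int e^{-\varsigma|x|^2/2}d\nu'$ within $5\exp(-t^2/(16\varsigma\rho^2))$, with probability at least $3/4$.*

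*(b) If $\delta\le c$ and $e^{\delta t/8}\ge\delta^{-2}$, then $e^{O(t/\delta^4)}$ draws and operations produce a list with the following property. For each fixed $x_0$ with $\nu'(\mathbb B(x_0,\delta\rho/2))\ge e^{-\delta t/8}$, some listed point lies within $C\delta\rho$ of $x_0$, with probability at least $3/4$.*

*Proof of Lemma 2.2.* Rescale so that $\rho=1$. All integrals are against $\nu'$.

*Features.* We use the recursive projection of Liu and Li (2022) and Diakonikolas and Kane (2025). For $j\le t$, the tensors $x^{\otimes j}$ with $x$ in the support span at most $K\binom{j+r}{r}\le D:=\lceil e^{3t}\rceil$ dimensions.

Start from $z_0=1$. Given $z_{j-1}$, estimate

$$M_j=\int(z_{j-1}(x)\otimes x)(z_{j-1}(x)\otimes x)^T$$

within $\gamma$ in operator norm. Let $Q_j$ hold the leading $D$ eigenvectors of the estimate, or all of them if there are fewer. Set $z_j(x)=Q_j^T(z_{j-1}(x)\otimes x)$. Then $z_j(x)=R_j^Tx^{\otimes j}$ for a matrix $R_j$ with orthonormal columns, which is never formed.

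A product of two features and at most two coordinates of $x$ has the form $\langle T,x^{\otimes j}\rangle$ with $|T|=1$. Running the recursion at $W$ and multiplying by $a$ gives an unbiased estimate of its integral, whose real part has variance at most one. So, for any constant $C$, all such integrals can be estimated within $e^{-Ct}$ at cost $e^{O(t)}$, with total failure probability at most $0.01$.

Put $d_j=|x|^2|z_{j-1}|^2-|z_j|^2$, which lies in $[0,|x|^{2j}]$. The compression of $M_j$ to the discarded directions has norm at most $2\gamma$ and rank at most $D$. Hence $\int d_j\le2D\gamma$. Moreover,

$$\epsilon_j(x):=|(I-R_jR_j^T)x^{\otimes j}|^2=|x|^{2j}-|z_j|^2=\sum_{i\le j}|x|^{2(j-i)}d_i.$$

Cauchy–Schwarz in each term, with the moment bound, gives

$$\int(1+|x|^2)\,\epsilon_j\le2t\sqrt{2D\gamma}.\tag{6}$$

A suitable $\gamma=e^{-O(t)}$ makes this smaller than $e^{-Ct}$ for any prescribed $C$.

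*Part (a).* Let $\mathsf T_j$ be the Chebyshev polynomials. We approximate the exponential by a random walk, as in Sachdeva and Vishnoi (2014). Put $v=4\varsigma$ and $y=1-|x|^2/8$, and let $X$ be the difference of two independent Poisson$(v/2)$ variables. For $|x|\le4$,

$$e^{-\varsigma|x|^2/2}=e^{-v(1-y)}=\mathbb E\,\mathsf T_{|X|}(y).$$

Dropping the terms with $|X|>t$ costs at most $\mathbb P(|X|>t)\le2e^{-t^2/(4v)}$. For $|x|>4$, both the exponential and the truncated sum are bounded by $(|x|^2/4)^t$, whose integral is at most $4^{-t}$.

The truncated sum is a polynomial of degree $t$ in $|x|^2$, with coefficients of size $e^{O(t)}$. By (6), we may estimate its integral within $4^{-t}$ by replacing each $\int|x|^{2j}$ with $\int|z_j|^2$. Adding the errors proves (a).

*Part (b): a polynomial concentrated at $x_0$.* Markov's inequality gives $\nu'(|x|>3/2)\le(2/3)^{6t}$, so $|x_0|\le2$. Thus $\int|x-x_0|^j\le3^j$ for $j\le6t$. Let

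$$f(x)=\mathsf T_{t/2}\Big(1+\frac{\delta^2-|x-x_0|^2}{18}\Big).$$

On $\mathbb B(x_0,\delta/2)$ we have $f\ge\frac12(1+\delta/\sqrt{12})^{t/2}\ge\frac12e^{\delta t/8}$. Outside $\mathbb B(x_0,\delta)$ we have $|f|\le\max\{1,(|x-x_0|/3)^t\}$. Therefore

$$\int f^2\ge\frac1{4\delta^2},\qquad\int|x-x_0|^2f^2\le\delta^2\int f^2+18.\tag{7}$$

On the support, $|x|^{2i}=\langle\Pi_i,x^{\otimes2i}\rangle$, where $\Pi_i$ projects onto the span of the $x^{\otimes i}$ and $|\Pi_i|\le\sqrt D$. Expand $f$ in the monomials $|x|^{2i}\langle x,x_0\rangle^j$. On the support this gives $f=\sum_{j\le t}\langle T_j,x^{\otimes j}\rangle$, with $\sum_j|T_j|\le e^{C't}$ for an absolute $C'$.

Let $z=(z_0,\dots,z_t)$ and $b_0=(R_j^TT_j)_{j\le t}$. Then $|f-\langle b_0,z\rangle|\le\sum_j|T_j|\epsilon_j^{1/2}$. By (6), we can ensure that

$$\int(1+|x|^2)(f-\langle b_0,z\rangle)^2\le1.\tag{8}$$

Put $\beta=e^{-2C't}$, so that $\beta|b_0|^2\le1$. For $b\ne0$, take the measure $\langle b,z\rangle^2d\nu'$, add an atom of mass $\beta|b|^2$ at the origin, and normalize. Write $\mathbb E_b$ for the resulting expectation, and $V(b)=\mathbb E_b|x-x_0|^2$. By (7) and (8), $V(b_0)\le C\delta^2$.

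*Part (b): rounding.* We use a Gaussian contraction in the spirit of Ma, Shi and Steurer (2016). Define

$$G=\beta I+\int zz^T,\qquad H_i=\int x_i\,zz^T,\qquad H=\int|x|^2zz^T.$$

Then $\mathbb E_bx_i=b^TH_ib/b^TGb$ and $\mathbb E_b|x|^2=b^THb/b^TGb$. One trial draws $h\sim\mathcal N(0,\delta^4I/t)$ and minimizes

$$\mathbb E_b\big(|x|^2-2\langle h,x\rangle\big)=V(b)-|x_0|^2-2\,\mathbb E_b\langle h-x_0,x\rangle.\tag{9}$$

This is a generalized eigenvalue problem. The trial lists $\mathbb E_bx$ for the minimizer $b$.

For the analysis, choose coordinates with $x_0=|x_0|e_1$. A Schur complement gives $H_iG^{-1}H_i\preceq\int x_i^2zz^T$. So the matrices $X_i=(G+H)^{-1/2}H_i(G+H)^{-1/2}$ satisfy $\sum_iX_i^2\preceq I$. For such symmetric matrices of order $D'$ and independent standard normal $g_i$,

$$\mathbb P\Big(\Big\|\sum_ig_iX_i\Big\|\ge u\Big)\le2D'e^{-u^2/2}$$

(Tropp, 2012). Here $D'=e^{O(t)}$. Hence, with probability at least $1/2$, we have $\|\sum_{i\ge2}h_iX_i\|\le C\delta^2$ and $\sum_{i\ge2}h_i^2\le4p$. Independently, $h_1$ lies within $\delta^2$ of $|x_0|$ with probability at least $e^{-O(t/\delta^4)}$. On both events, every $b$ satisfies

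$$|\mathbb E_b\langle h-x_0,x\rangle|\le C\delta^2(1+\mathbb E_b|x|^2)\le C''\delta^2(1+V(b)).$$

Compare with $b_0$ in (9). For small $\delta$, any $b$ within $2\delta^2$ of the minimum has $V(b)\le C\delta^2$. By Jensen's inequality, $|\mathbb E_bx-x_0|\le C\delta$.

The trial actually uses estimated matrices. We have $G\succeq\beta I$, all the matrices have norm $O(t)$, and $\delta^{-2}\le e^t$. Accuracy $e^{-O(t)}$ thus changes the objective and the output by at most $\delta^2$, uniformly in $b$. Running $e^{O(t/\delta^4)}$ trials proves (b). $\square$

We repeat each call to Lemma 2.2 $O(N^6)$ times, taking medians in (a) and unions in (b). The failure probability per query or target is then at most $\exp(-N^6)$. There will be $N^{O(s^5)}$ queries and targets, and $s\le\sqrt N$. We may therefore assume that all calls succeed.

### 2.3 Sources in the two models

Define the latent measure

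$$\nu=\sum_k\tilde w_k\,\mathcal N(0,\Sigma_k),\qquad \tilde w_k=\begin{cases}w_k,&\iota=1,\\ w_k\det(I+\Sigma_k)^{1/2},&\iota=-1.\end{cases}$$

If $\iota=1$, then $Y=\mu+Z$ with $\mu\sim\nu$ and independent standard normal noise $Z$. If $\iota=-1$, then the characteristic function of $Y$ is

$$\varphi(x)=\sum_kw_ke^{-x^TS_kx/2}=\int e^{-|\mu-x|^2/2}\,\nu(d\mu).$$

Let $\mathcal E=\bigcup_k\{\Sigma_k^{1/2}\xi:\xi\in L_k,\ |\xi|\le\sqrt\ell\}$. By (5), $\mathcal E$ contains a $\sqrt{\ell/s}$-net $\mathcal E_0$ of at most $K(3\sqrt{s\kappa})^r\le N^2$ points. Also,

$$\nu\big(\mathbb B(x,\sqrt{\ell/s})\big)\ge w\,e^{-\ell/2}(2\sqrt{s\kappa})^{-r}\ge N^{-3}\qquad\text{for }x\in\mathcal E.\tag{10}$$

To see this, let $g$ be standard normal in $L_k$, and require each coordinate of $g-\xi$ to be at most $(s\kappa)^{-1/2}$ in absolute value. Shifting a symmetric set by $\xi$ retains at least a fraction $e^{-|\xi|^2/2}$ of its Gaussian measure.

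A finite set is a *$\tau$-cover* if it comes within $\tau\sqrt\ell$ of every point of $\mathcal E$.

**Lemma 2.3** (Localization)**.** *Let $x\in\mathbb R^p$, and let $t$ be even with $\ell\le t\le N\ell$. If $\iota=1$, suppose that we hold a $\tau$-cover with $\tau\ge1$ and at most $N^{10}$ points. If $\iota=-1$, set $\tau=36$. There is a weight $0\le\omega\le1$ such that the image $\nu_x$ of $\omega\,d\nu$ under $\mu\mapsto\mu-x$ has a $(t,C\tau\sqrt t)$-source. A draw costs one observation and $N^{O(1)}$ operations. The weight satisfies*

$$\omega(\mu)=e^{-|\mu-x|^2/2}\quad(\iota=-1),\qquad\int_{\mathbb B(x,2\tau\sqrt t)}(1-\omega)\,d\nu\le e^{-6t}\quad(\iota=1).$$

*Proof of Lemma 2.3.* Let $\zeta$ have independent standard normal real and imaginary parts. For a real vector $m$ and a real matrix $M$ with $\|M\|^2\le2$,

$$\mathbb E\langle T,(m+M\zeta)^{\otimes j}\rangle=\langle T,m^{\otimes j}\rangle,\qquad\mathbb E|\langle T,(m+M\zeta)^{\otimes j}\rangle|^2\le(|m|^2+4j)^j|T|^2.\tag{11}$$

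Indeed, we may take $T$ symmetric. Terms of different degrees in $\zeta$ are orthogonal, and the term of degree $i$ has second moment at most $\binom ji^2i!\,4^i|m|^{2(j-i)}|T|^2$. Now use $\binom ji\,i!\le j^i$. Below, $Z'$ and $Z''$ are fresh standard normal vectors.

*Precision model.* Take $a=e^{i\langle x,Y\rangle}$ and $W=Z'+iY$. Completing the square gives

$$\mathbb E\,ae^{\langle u,W\rangle}=e^{|u|^2/2}\varphi(x+u)=\int e^{\langle u,y\rangle}\nu_x(dy).$$

Differentiating at $u=0$ proves unbiasedness. The same identity shows that

$$\nu_x=\sum_kw_ke^{-x^TS_kx/2}\,\mathcal N(-S_kx,\ I-S_k).$$

Here $|S_kx|^2\le x^TS_kx$, and $I-S_k$ has rank at most $r$ and norm at most one. So $\int|y|^jd\nu_x\le(C\sqrt t)^j$ for $j\le6t$. Given the label $k$, $W$ has the law of $(I-S_k)^{1/2}Z''+S_k^{1/2}\zeta$. Thus (11) gives the variance bound.

*Covariance model.* We first record a fact about nearest points. If $\hat c$ is the point of a finite set $\mathcal C$ nearest to $\mu+e$, then

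$$|\mu-\hat c|\le\operatorname{dist}(\mu,\mathcal C)+2\Xi,\qquad\Xi=\max_{c\ne c'\in\mathcal C}\frac{\langle e,c-c'\rangle}{|c-c'|},\tag{12}$$

with $\Xi=0$ for a singleton. Indeed, for any $c\in\mathcal C$,

$$|\mu-\hat c|^2-|\mu-c|^2\le2\langle e,\hat c-c\rangle\le2\Xi\,(|\mu-\hat c|+|\mu-c|).$$

Let $F$ be the cover, and put $\mathcal C=\{jf:f\in F,\ j=0,\dots,N\}$. Write $\mu=\Sigma_k^{1/2}g$ with $g$ standard normal in $L_k$. If $j=\lceil|g|/\sqrt\ell\rceil\le N$, use $\mu/j\in\mathcal E$. Otherwise use $0\in\mathcal C$. In both cases,

$$\operatorname{dist}(\mu,\mathcal C)\le\tau(|g|+\sqrt\ell)+|g|^2/\sqrt{N\ell}.$$

Let $\hat c$ be the point of $\mathcal C$ nearest to $Y+Z'$. Since $\log|\mathcal C|=O(\ell)$, inequality (12) gives

$$(\mathbb E|\mu-\hat c|^{6t})^{1/(6t)}\le\rho_0:=C\tau\sqrt t,$$

where we take $C\ge2$. Set

$$a=\mathbf 1\{|\hat c-x|\le4\rho_0\},\qquad W=Y-Z'-x+i\sqrt2Z'',\qquad\omega(\mu)=\mathbb E(a\mid\mu).$$

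The noises $Z+Z'$ and $Z-Z'$ are independent. So, given $(\mu,a)$, $W$ has the law of $\mu-x+\sqrt2\zeta$. Also $a|\mu-x|\le4\rho_0+|\mu-\hat c|$. With (11), this proves the source properties. Finally, $|\mu-x|\le\rho_0$ and $a=0$ force $|\mu-\hat c|>3\rho_0$, which has probability at most $3^{-6t}$. $\square$

### 2.4 Covering below the noise level

The sharpened function is

$$\psi(x)=\int e^{-s|\mu-x|^2/2}\nu(d\mu)=\sum_k\alpha_ke^{-q_k(x)/2},$$

where

$$q_k(x)=x^T\Omega_kx,\qquad\Omega_k=(\Sigma_k+I/s)^{-1},\qquad\alpha_k=\tilde w_k\det(I+s\Sigma_k)^{-1/2}.$$

The next lemma does not use separation.

**Lemma 2.4** (Cover and oracle)**.** *For an absolute constant $C_1$, a $C_1s^{-1/2}$-cover can be found at cost $N^{O(s^5)}$. Afterwards, for any fixed $A'$, $\psi$ can be evaluated at any point within $N^{-A'}$ at cost $N^{O(s)}$.*

*Proof of Lemma 2.4.* *Refinement.* Let $t$ be even with $C\ell\le t\le2s\ell$, and let $\tau$ be as in Lemma 2.3. Suppose that $x_0\in\mathcal E$ and $|x_0-x|\le\tau\sqrt\ell$. By (10) and Lemma 2.3,

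$$\nu_x\big(\mathbb B(x_0-x,\sqrt{\ell/s})\big)\ge\min\{N^{-3}-e^{-6t},\ N^{-3}e^{-37^2\ell/2}\}\ge N^{-700}.$$

Apply Lemma 2.2(b) with $\delta=5600\,\ell/t$ and $\rho=C\tau\sqrt t$. Its hypotheses hold, because $e^{\delta t/8}=N^{700}$ and $\delta\rho/2\ge\sqrt{\ell/s}$. The list, shifted by $x$, contains a point within

$$C\tau\ell/\sqrt t\tag{13}$$

of $x_0$. We use this for targets in $\mathcal E_0$ or in a contracted copy of it. The net error $\sqrt{\ell/s}$ is absorbed in (13). When $t$ is a constant multiple of $\ell$, the cost and the list size are $N^{O(1)}$.

Start from the $\sqrt\kappa$-cover $\{0\}$. Repeated refinement would multiply the list sizes, so we prune after each round.

*Rounds in the covariance model.* Given a $\tau$-cover with at most $N^{10}$ points, refine at each of its points. Take $t$ to be a large constant multiple of $\ell$. By (13), we obtain a $(\tau/2)$-cover $F'$ of size $N^{O(1)}$.

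Draw $N^{10}$ observations, and keep the point of $F'$ nearest to each. Fix $x_0\in\mathcal E_0$. By (10) and the independence of the noise, each observation has probability at least $N^{-3}/2$ of satisfying both $|\mu-x_0|\le\sqrt\ell$ and $\Xi\le C\sqrt\ell$, where $\Xi$ is formed from $F'$. So such an observation exists for every $x_0$, except with probability $N^2e^{-N^7/2}$.

By (12), the kept points form a $(\tau/2+C_2)$-cover of size at most $N^{10}$, with an absolute $C_2\ge1$. After $O(\log2\kappa)$ rounds, $\tau\le3C_2$.

*Rounds in the precision model.* Let $F$ be a $\tau'$-cover with $\tau'>36$ and at most $N^2$ points. Put $\mathcal E'=(36/\tau')\mathcal E$, which is contained in $\mathcal E$. The set $(36/\tau')F$ comes within $36\sqrt\ell$ of every point of $\mathcal E'$. Refine at its points, with $t$ a large constant multiple of $\ell$. The new list comes within $2\sqrt\ell$ of every point of $\mathcal E'$.

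Estimate $\varphi$ within $N^{-7}$ on the list, by medians of sample means. Keep the points whose estimate is at least $N^{-6}/2$. A point $x$ within $2\sqrt\ell$ of $\mathcal E$ has $x^TS_kx\le9\ell$ for some $k$. It thus has $\varphi(x)\ge N^{-6}$ and is kept.

Conversely, a kept point has $\varphi(x)\ge N^{-7}$, so $x^TS_kx\le14\ell$ for some $k$. Since

$$x=\Sigma_k^{1/2}(\Sigma_k^{1/2}S_kx)+S_kx,\qquad|\Sigma_k^{1/2}S_kx|^2+|S_kx|^2=x^TS_kx,$$

it lies within $4\sqrt\ell$ of $4\mathcal E$, and so within $8\sqrt\ell$ of $4\mathcal E_0$.

Choose a maximal subset of the kept points with pairwise distances greater than $16\sqrt\ell$. It has at most $N^2$ points, and comes within $18\sqrt\ell$ of every point of $\mathcal E'$. Scaling back gives a $(\tau'/2)$-cover. After $O(\log2\kappa)$ rounds we hold a $36$-cover.

*Last refinement.* In both models, $\tau$ is now an absolute constant. Refine once more with $s\ell\le t\le2s\ell$, and do not prune. By (13), the result is a $C_1s^{-1/2}$-cover. Since $\delta\asymp1/s$, the cost is $N^{O(s^5)}$.

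*Evaluation.* If $\iota=-1$, then $\psi(x)=\int e^{-(s-1)|y|^2/2}\nu_x(dy)$. If $\iota=1$, use the last pruned cover in Lemma 2.3. Then $\psi(x)$ differs from $\int e^{-s|y|^2/2}\nu_x(dy)$ by at most $e^{-6t}+e^{-2t}$. In both cases, Lemma 2.2(a) gives total error at most $7e^{-ct/s}$. Take $t$ to be a large constant multiple of $s\ell$, which is at most $N\ell$ by (5). $\square$

### 2.5 Reading off the groups

*Proof of Theorem 2.1.* We work first in the reduced model. By (5),

$$N^{-2}\le\alpha_k\le w_k,\qquad\|\Omega_k\|\le\sqrt N,\qquad\|\Omega_k^{-1}\|\le\kappa.$$

For $k\ne k'$, condition (P4) gives a unit vector $u\perp L_{k'}$ with $u^T\Sigma_ku\ge\eta$. Hence $\|\Sigma_k-\Sigma_{k'}\|\ge\eta$ and $\|\Omega_k-\Omega_{k'}\|\ge\eta/\kappa^2\ge1/N$. In particular, some entry of $\Omega_k-\Omega_{k'}$ has absolute value at least $N^{-2}$.

First, we show that every group dominates at some point of the cover. By (P4), the $k$-th ellipsoid of $\mathcal E$ contains a point $x_k$ at distance at least $\sqrt{\eta\ell}$ from every other $L_{k'}$. The cover of Lemma 2.4 contains $x$ with $|x-x_k|\le C_1\sqrt{\ell/s}$. We have $q_k(x_k)\le\ell$, $\Omega_k\preceq sI$ and $q_{k'}(x)\ge s\operatorname{dist}(x,L_{k'})^2$. For $C_*\ge4C_1^2$, it follows that

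$$q_k(x)\le(1+C_1)^2\ell,\qquad q_{k'}(x)\ge C_*\ell/4\quad(k'\ne k),\qquad|x|\le\sqrt N.\tag{14}$$

Next, we recognize such points. Put $h=N^{-3}$ and $a_k(y)=\alpha_ke^{-q_k(y)/2}$. The test is based on the identity

$$\Gamma(y):=\psi(\sqrt{1+h}\,y)\,\psi(\sqrt{1-h}\,y)-\psi(y)^2=\sum_{k\ne k'}a_k(y)a_{k'}(y)\Big[\cosh\frac{h\,(q_k(y)-q_{k'}(y))}2-1\Big],\tag{15}$$

in which every term is nonnegative.

The *stencil* of $x$ consists of $x$, $x+he_i$ and $x+he_i+he_j$ for $i,j\in[p]$. On it,

$$q_k(x+he_i+he_j)-q_k(x+he_i)-q_k(x+he_j)+q_k(x)=2h^2(\Omega_k)_{ij}.\tag{16}$$

If $|x|\le\sqrt N$, then at each stencil point $y$ we have $hq_k(y)\le1$, and $a_k(y)$ is within a factor of two of $a_k(x)$.

Let $A=3+(1+C_1)^2/2$, and evaluate $\psi$ within $N^{-2A-60}$. Accept a point $x$ of the cover if $|x|\le\sqrt N$, $\hat\psi(x)\ge N^{-A}$, and $\hat\Gamma\le N^{-2A-50}$ on its stencil.

A point satisfying (14) has $\psi(x)\ge N^{1-A}$, and $\Gamma\le4N^{-C_*/8}$ on its stencil. It is accepted once $C_*\ge8(2A+60)$, and its largest term is $a_k(x)$.

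Conversely, let $x$ be any accepted point, and let $k$ maximize $a_k(x)$. Then $a_k(x)\ge N^{-A-1}/2$. For $k'\ne k$, identity (16) gives a stencil point $y$ with $|q_k(y)-q_{k'}(y)|\ge N^{-8}/2$. Using $\cosh u-1\ge u^2/2$ in (15), we obtain

$$a_k(x)\,a_{k'}(x)\,N^{-22}/64\le\Gamma(y)\le2N^{-2A-50}.$$

Thus $a_{k'}(x)/a_k(x)\le512N^{-26}$. Summing over $k'$ gives $\hat\psi=a_k\,(1+O(N^{-24}))$ on the whole stencil.

By (16), the second differences of $-h^{-2}\log\hat\psi$ estimate $\Omega_k$ within $O(N^{-17})$ in operator norm. Then $\hat\Sigma_k=\hat\Omega_k^{-1}-I/s$ has error $O(N^{-16})$. The estimate $\hat\alpha_k=\hat\psi(x)e^{x^T\hat\Omega_kx/2}$ has relative error $O(N^{-16})$. Solving the definition of $\alpha_k$ for $w_k$ gives relative error $O(N^{-14})$.

So every accepted point yields a true group, and every group occurs. Keep one estimate from each class of $\hat\Sigma$'s lying within $\eta/2$ of one another. Exactly $K$ remain.

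Last, we recover the shared component and the rule. With unit noise, $\Sigma_0=(\bar S-\sum_kw_kB_k)^\iota-I$. We substitute the estimates and undo the reductions of Section 2.1. These maps multiply errors by at most a fixed power of the original $N$. Taking the power in (5) large enough therefore makes all parameter errors smaller than any prescribed fixed power of the original $1/N$. In particular, the estimate is $\varepsilon$-accurate.

Since $U_0^TU_k=0$, the posterior probability of label $k$ is proportional to $e^{d_k(y)}$, where

$$d_k(y)=\log w_k-\frac\iota2\log\det(I+\Sigma_k/\sigma^2)-\frac12y^T\big[(\Sigma_k+\sigma^2I)^{-\iota}-\sigma^{-2\iota}I\big]y.$$

Truncate each $\hat\Sigma_k$ to a positive semidefinite matrix of rank at most $r$, which at most doubles its error. Classify by the largest plug-in score $\hat d_k$. Given $Y=y$, the excess error over the Bayes rule is at most $2\max_k|\hat d_k(y)-d_k(y)|$. The quadratic part of $\hat d_k-d_k$ has rank at most $2r$. So $2\sum_k\mathbb E|\hat d_k(Y)-d_k(Y)|$ is at most the parameter error times a fixed power of the original $N$, with no dependence on $p$. It is therefore at most $\varepsilon$.

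Only the dimension reduction and its inverse have a cost that depends on the original $p$. They use $pN^{O(\eta^{-5})}$ observations and $p^3N^{O(\eta^{-5})}$ operations. The rest costs $N^{O(\eta^{-5})}$, and the failure probabilities sum to less than $0.1$. $\square$

## 3 Extensions and related work

**Known partition**

With labels, shared subspace estimation has been studied by Hu (2023) and Shi and Al Kontar (2024). Yang and Ma (2025) and Song, Yang and Ma (2026) treat its fixed-design analogue. These methods work with each group's own data matrix, which is unavailable here.

**Clustering via covariance**

The covariance model is a centered mixture of probabilistic principal component analyzers (Tipping and Bishop, 1999). The general Gaussian mixture algorithm of Moitra and Valiant (2010) takes time at least exponential in $K$. The polynomial bound of Ge, Huang and Kakade (2015) needs randomly perturbed parameters and $p\gtrsim K^2$. The guarantee for noisy subspace clustering of Soltanolkotabi, Elhamifar and Candès (2014) needs small affinities between subspaces. Theorem 2.1 has none of these requirements, but it is exponential in $r$.

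**Clustering via precision**

The rank-one precision model is a close relative of mixed linear regression, and its infinite-spike limit is a mixture of hyperplanes. For these problems, Chen, Li and Song (2020) used Fourier moments to reach subexponential time. Diakonikolas and Kane (2020) reached quasi-polynomial time through small covers. For regression mixtures, Diakonikolas and Kane (2025) estimate the density in polynomial time at constant noise. The preprint arXiv:2612.50967 does so at every noise level, and recovers the slopes when there is no noise. Diakonikolas, Diakonikolas, Wang and Zarifis (2026) extract candidate directions from implicit tensors to learn positive sums of ReLUs.

Implicit moments, Fourier methods and the use of covers come from this line of work. The parts developed here are the refinement and pruning for unions of subspaces, their continuation below the noise level, and the test (15). To our knowledge, Theorem 2.1 is the first worst-case guarantee, polynomial in $K$, for parameter recovery and near-Bayes clustering in these two models at every fixed rank. Theorem 1.1(b) shows that higher rank differs in substance from rank one: a polynomial loss in $K$, as in (1), cannot be avoided under pairwise conditions.

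**Heteroskedastic noise and remaining questions**

Suppose that $\sigma^2I$ is replaced by a known positive definite matrix $D$. After whitening, the argument for the reduced model recovers the matrices $D^{-1/2}(\Sigma_0+\Sigma_k)D^{-1/2}$, provided that they satisfy (P2) and (P4). The rank bound $r$ then becomes $r_0+r$. An unknown diagonal $D$, as in Hu's heteroskedastic proposal, is not covered.

The constants in our exponent are large, so Theorem 2.1 establishes tractability and is not yet a practical substitute for EM. The best exponent lies between $\eta^{-1/2+o(1)}$ and $O(\eta^{-5})$, and we have not determined it.

## References

Chen, S., Li, J., and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*. arXiv:1912.07629.

Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

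Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*. arXiv:2012.07774.

Diakonikolas, I. and Kane, D. M. (2025). Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*. arXiv:2411.15669.

Ge, R., Huang, Q., and Kakade, S. M. (2015). Learning mixtures of Gaussians in high dimensions. *STOC*.

Hu, J. (2023). Joint covariance estimation (preliminary theorems). Research note.

*Learning mixtures of linear regressions in polynomial time.* Preprint, arXiv:2612.50967.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*. arXiv:2112.00706.

Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.

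Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. *FOCS*.

Sachdeva, S. and Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2).

Shi, N. and Al Kontar, R. (2024). Personalized PCA: Decoupling shared and unique features. *Journal of Machine Learning Research*, 25.

Soltanolkotabi, M., Elhamifar, E., and Candès, E. J. (2014). Robust subspace clustering. *Annals of Statistics*, 42(2).

Song, X., Yang, Y., and Ma, C. (2026). Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Tipping, M. E. and Bishop, C. M. (1999). Mixtures of probabilistic principal component analyzers. *Neural Computation*, 11(2).

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4).

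Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336.
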